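\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F_q}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\rh}{\rho_{\mathrm m}}
\title{Triangular Masking for Single-Server Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
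\maketitle

\begin{abstract}
A user can outsource the product of two $n\times n$ matrices over $\F$ to one server by adding a secret mask to each. For independent uniform inputs, Cohen, D'Oliveira, and Sprintson obtained maximal-correlation secrecy $q^{-r}$ with $O(n^2r)$ user operations from masks of rank at most $r$. For the same inputs, we remove the rank constraint and raise the exponent from $r$ to $nr$. Our main mask is built from the lower-triangular part of a random low-rank matrix and a public Vandermonde matrix. It gives secrecy $q^{-nr}$ over every finite field with $O(n^2(r+\log^3n))$ user operations. For fixed $q$, a second mask gives $q^{-nr}$ with $O(n^2r)$ operations for all $1\le r\le n$. If $r\le n/2$ and $r/\log^3n\to\infty$, the triangular mask uses $(2+o(1))nr$ random field elements, which is asymptotically the fewest possible at this secrecy. If also $q>2n^2$, it is applied to a vector with $(2+o(1))nr$ multiplications, which is asymptotically the fewest possible for linear circuits with fixed wiring.
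\end{abstract}

\noindent\textbf{Index Terms:} Matrix multiplication, secure outsourcing, maximal correlation, small-bias distributions.

\section{Introduction}
\label{sec:intro}
A user holds $A,B\in\F^{n\times n}$ and wants a single untrusted server to do the work of computing $AB$. We ask how well the inputs can be hidden from a computationally unbounded server when the user is limited to $O(n^2r)$ field operations.

With additive masking, the user uploads $A+R$ and $B+S$ and later removes the cross terms from the server's product. This is cheap when $R$ and $S$ have rank at most $r$. Cohen, D'Oliveira, and Sprintson~\cite{CDS} analyzed such masks under maximal-correlation secrecy~\cite{LEG}. For independent uniform inputs, they proved that the maximal correlation between the inputs and the server's view can be made at most $q^{-r}$~\cite[Thm.~4]{CDS}. They also proved that it is at least $q^{-r}/2$ for every input-independent mask of rank at most $r\le n-2$, even after secret invertible transformations~\cite[Thm.~5]{CDS}.

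The protocol, however, uses low rank only to multiply by the masks quickly. We therefore keep the protocol, the input distribution, and the secrecy measure, and allow any mask with a small circuit for matrix--vector multiplication.

Our main result, Theorem~\ref{thm:rho}, gives maximal correlation at most $q^{-nr}$ over every finite field. It keeps the $O(n^2r)$ operation count whenever $r\ge\log^3n$. The construction rests on Proposition~\ref{prop:rank}: after a Vandermonde encoding of its rows and columns, every nonzero matrix has a lower-triangular part of large rank. Theorem~\ref{thm:small} treats smaller $r$. For fixed $q$, which is the regime of asymptotic optimality in~\cite{CDS}, it gives $q^{-nr}$ with $O(n^2r)$ operations for all $r$. Over a fixed field, $O(n^2)$ operations thus already give better secrecy than any input-independent mask of rank at most $n-2$. Table~\ref{tab:compare} summarizes the bounds.

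\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Mask & Maximal correlation at most & User operations\\
\midrule
Low-rank~\cite{CDS} & $q^{-r}$ & $O(n^2r)$\\
Triangular (Theorem~\ref{thm:rho}) & $q^{-nr}$ & $O(n^2(r+\log^3n))$\\
Sparse (Theorem~\ref{thm:small}(a)) & $q^{-nr}$ & $O(n^2r\log q)$\\
Compressed (Theorem~\ref{thm:small}(b)) & $q^{-nr/\log^3n}$ & $O(n^2r)$\\
\bottomrule
\end{tabular}
\caption{Bounds for independent uniform inputs. Implied constants do not depend on $q$, $n$, or $r$.}
\label{tab:compare}
\end{table}

We then show that $nr$ is the right exponent for the resources of a rank-$r$ mask, namely $2nr$ random field elements and $2nr$ multiplications per vector. For $r\le n/2$, secrecy $q^{-nr}$ requires $2nr-1$ random elements and, for linear circuits with fixed wiring, $2nr-1$ multiplications (Theorem~\ref{thm:converse}). When $r/\log^3n\to\infty$, triangular masks meet the first bound asymptotically for every $q$, and the second for $q>2n^2$. For arbitrary wiring, Theorem~\ref{thm:wiring} determines the least circuit size up to a constant factor when $n^{\Omega(1)}\le r\le n/2$.

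We know of no earlier bound on maximal correlation for this problem that improves on~\cite{CDS} by more than a constant factor at the same user cost.

\subsection{Related Work}
Adding a small-bias string~\cite{NN} is a standard way to encrypt high-entropy messages with a short key~\cite{RW,DS}. Li and El Gamal~\cite{LEG} showed that about $2\log(1/\rho)$ key bits are necessary and sufficient for maximal correlation $\rho$, and our converse applies their lower bound. Outsourcing adds the requirement that the string, read as a matrix, admit fast multiplication.

Masks with fast multiplication are used for computationally secure delegation under the name of trapdoored matrices~\cite{BN,VZ}, and Algorithm~\ref{alg:outsourcing} follows the template of~\cite{BN}. Heuristic candidates built from fast codes and accumulators appear in~\cite{BCH}. Unconditional results cover restricted tests. Building on~\cite{IKOS}, Druk and Ishai~\cite{DI} and Brehm, Ishai, and Resch~\cite{BIR} constructed matrices with linear-size circuits that send one nonzero vector, or a constant number of independent vectors, to uniform outputs. We borrow their layout of a random map between an encoder and its transpose. Braverman, Jain, and Newman~\cite{BJN} proved that prescribed sets of entries of a short transvection walk are nearly uniform over very large fields. Maximal correlation requires control of all linear tests, including those of high rank that involve every entry.

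Proposition~\ref{prop:rank} uses two ideas from rank-metric coding: Roth's bound on rank through an extreme nonzero diagonal~\cite{Roth}, and the restriction of a bivariate polynomial to the lines $x=\gamma^dy$ by Forbes and Shpilka~\cite{FS}. Fast multiplication by the triangular part of a low-rank matrix is classical for semiseparable matrices~\cite{VVM}. Our sparse mask is the expander-walk construction of Naor and Naor~\cite{NN}, applied to the tensor square of Spielman's code~\cite{Spi}.

\section{Main Results}
\label{sec:results}
As in~\cite{CDS}, the server computes honestly and has unlimited power to analyze what it receives. Throughout, $n\ge2$ and $1\le r\le n$ are integers, and $\log$ has base two. Implied constants are absolute unless stated otherwise. Objects that depend only on $(q,n,r)$ are public and prepared once, and we do not count their preparation. All proofs are in Section~\ref{sec:proofs}.

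\subsection{Masking with Small Circuits}
A \emph{mask} is a random matrix $R\in\F^{n\times n}$, computed from a secret key that is independent of the inputs. The \emph{key length} is $\log_q$ of the number of possible keys.

\begin{definition}\label{def:cost}
A \emph{linear circuit} over $\F$ starts from its inputs and the constant $0$. Each gate adds or subtracts two earlier values, or multiplies one by a scalar, and designated values are the outputs. Its \emph{size} is the number of gates, and its \emph{wiring} is its description without the scalars. A mask has \emph{cost} $s$ if each key specifies a circuit of size at most $s$ for $x\mapsto Rx$. It has \emph{fixed wiring} if only the scalars depend on the key.
\end{definition}

\begin{algorithm}[ht]
\caption{Single-server multiplication with circuit masks}
\label{alg:outsourcing}
\textbf{Input:} $A,B\in\F^{n\times n}$ and a mask distribution.\\
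\textbf{Output:} $AB$.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=3pt]
\item \textbf{Precompute.} Draw fresh independent masks $R,R'$ with their circuits. Form $R$ and $S=(R')^\top$.
\item \textbf{Upload.} Give the server $X=A+R$ and $Y=B+S$.
\item \textbf{Compute.} Receive $Z=XY$ from the server.
\item \textbf{Decode.} Output $Z-AS-RY$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:complexity}
For a mask of cost $s$, Algorithm~\ref{alg:outsourcing} outputs $AB$. Given the circuits, the user performs at most $4ns+4n^2$ field operations, and the server computes one $n\times n$ product.
\end{theorem}

\begin{example}\label{ex:lowrank}
The Low-Rank Factors mask of~\cite{CDS} is $UV$, with independent uniform $U\in\F^{n\times r}$ and $V\in\F^{r\times n}$. Its key length is $2nr$, and the circuit $x\mapsto U(Vx)$ has fixed wiring and $2nr$ multiplications.
\end{example}

\subsection{Triangular Masks}
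Write $\langle H,R\rangle=\sum_{a,b}H_{ab}R_{ab}$ for the linear test given by a matrix $H$. Under Low-Rank Factors, the Fourier coefficient of this test is $q^{-r\rank(H)}$~\cite{CDS}. The weak tests are therefore those of low rank. We design a mask for which every nonzero test becomes a test of large rank before it meets the random factors.

For a square matrix $W$, let $\low(W)$ be obtained by setting all entries above the main diagonal to zero.

\begin{prop}\label{prop:rank}
Let $N\ge2n$, let $\gamma$ have multiplicative order at least $N$ in a field $\K$, and put $F=(\gamma^{ia})_{0\le i<N,\,0\le a<n}$. Every nonzero $H\in\K^{n\times n}$ satisfies
\[
\rank\bigl(\low(FHF^\top)\bigr)\ge N-2n+2.
\]
\end{prop}

The gain comes entirely from the truncation, since $FHF^\top$ has the same rank as $H$. We obtain the mask by applying the adjoint of $H\mapsto\low(FHF^\top)$ to a random low-rank matrix.

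\begin{definition}\label{def:triangular}
For an integer $1\le c\le n$, put $N=(c+2)n$, let $e$ be the least integer with $q^e>N$, and put $t=\lceil r/(ce)\rceil$. Let $\K=\mathbb F_{q^e}$ and take $F$ as in Proposition~\ref{prop:rank}. The \emph{triangular mask} is
\[
R=\Tr\bigl(F^\top\low(UV)\,F\bigr),
\]
where $U\in\K^{N\times t}$ and $V\in\K^{t\times N}$ are independent and uniform, and the field trace $\Tr:\K\to\F$ acts entrywise.
\end{definition}

\begin{example}
If $q>3n$ and $c=1$, no extension field is needed, and $R=F^\top\low(UV)F$ with $U$ of size $3n\times r$. Running sums apply $\low(UV)$ to a vector with $6nr$ multiplications. Each of $F$ and $F^\top$ takes one polynomial product and two diagonal scalings.
\end{example}

\subsection{Maximal-Correlation Secrecy}
Unless stated otherwise, $A$ and $B$ are independent and uniform. The server's complete view is $\mathcal T=(X,Y,Z)$.

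\begin{definition}[\cite{LEG}]
The \emph{maximal correlation} $\rh(M;\mathcal T)$ is the supremum of $\E[f(M)g(\mathcal T)]$ over real functions $f,g$ such that $f(M)$ and $g(\mathcal T)$ have mean zero and variance one.
\end{definition}

\begin{theorem}\label{thm:rho}
For every $q$ and every $1\le c\le n$, Algorithm~\ref{alg:outsourcing} with triangular masks satisfies
\[
\rh((A,B);\mathcal T)=\rh(A;X)\le q^{-nr}.
\]
For $c=\lceil r/\log^3n\rceil$ and $\eta=(\log^3n)/r+1/\log n$, the following also hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item The mask has cost $O(n(r+\log^3n))$ with fixed wiring. The user performs $O(n^2(r+\log^3n))$ operations in $\F$, including those that derive the circuits from the keys.
\item The key of each mask consists of at most $2nr(1+O(\eta))$ uniform elements of $\F$.
\item If $q>2n^2$, the circuit in (a) can be taken to have at most $2nr(1+O(\eta))$ multiplications.
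\end{enumerate}
\end{theorem}

When $r/\log^3n\to\infty$, we have $\eta\to0$. The counts in (b) and (c) then agree to first order with Example~\ref{ex:lowrank}, while the secrecy exponent is multiplied by $n$.

For small $r$, the products with $F$ and $F^\top$ dominate our cost bound. The next theorem avoids this overhead by using codes with linear-size encoders.

\begin{theorem}\label{thm:small}
For every $q$ and $1\le r\le n$, each of the following is achieved by Algorithm~\ref{alg:outsourcing} with a suitable mask.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item $\rh((A,B);\mathcal T)\le q^{-nr}$, with $O(n^2r\log q)$ user operations and key length $O(nr\log q)$.
\item $\rh((A,B);\mathcal T)\le q^{-nr/\log^3n}$, with $O(n^2r)$ user operations.
\end{enumerate}
\end{theorem}

Over $\mathbb F_2$, for instance, $O(n^2)$ operations give maximal correlation at most $2^{-n}$, whereas a mask of constant rank leaves a constant correlation. Together, Theorems~\ref{thm:rho} and~\ref{thm:small} reach $q^{-nr}$ with $O(n^2r)$ operations whenever $q$ is bounded or $r=\Omega(\log^3n)$. We do not know whether this is possible when $q$ grows and $r=o(\log^3n)$. In that range, part (b) loses a factor $\log^3n$ in the exponent.

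We next bound the resources that secrecy $q^{-nr}$ requires. The bound on key length is that of Li and El Gamal~\cite[Thm.~2]{LEG}, and the circuit bounds follow from it by counting.

\begin{theorem}\label{thm:converse}
Let $r\le n/2$ and $X=\Phi(A,\kappa)$, where the key $\kappa$ is independent of the uniform matrix $A$ and each map $\Phi(\cdot,\kappa)$ is injective. If $\rh(A;X)\le q^{-nr}$, then the key length is at least $2nr-1$. If moreover $X=A+R$ for a mask of cost $s$, then
\[
\max\{s,n\}\ge\frac{nr}{6\log_q(qn)},
\]
and if that mask has fixed wiring, its circuit has at least $2nr-1$ multiplications.
\end{theorem}

Any view containing $X$ has maximal correlation at least $\rh(A;X)$ with $(A,B)$, so these bounds apply to the complete view. The key bound also covers secret invertible transformations, when they are counted as part of the key. For $r\le n/2$ and $r/\log^3n\to\infty$, parts (b) and (c) of Theorem~\ref{thm:rho} are thus optimal, including the constant $2$. For fixed $q$, the key length in Theorem~\ref{thm:small}(a) has optimal order for all $r\le n/2$.

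Wiring that depends on the key can indeed save the factor $\log_q(qn)$.

\begin{theorem}\label{thm:wiring}
Fix $0<\alpha<1$. For all sufficiently large $n$, every $q$, and $n^\alpha\le r\le n/2$, the least cost of a mask with $\rh(A;A+R)\le q^{-nr}$ is $\Theta(nr/\log_q(qn))$, with constants depending only on $\alpha$.
\end{theorem}

The circuit lower bounds concern the application of a mask to one vector. They do not limit a decoder that processes many vectors together by fast matrix multiplication.

The smaller correlation also helps with nonuniform inputs. Let $M=(A,B)$ have any distribution, with entropy deficiency $\Delta=\log(q^{2n^2}\sum_m\Pr[M=m]^2)$. If the maximal correlation for uniform inputs is at most $\rho$, then the view raises the probability of guessing any fixed function of $M$ by at most $2^{\Delta/2}\rho$~\cite[Thm.~1 and Prop.~2]{LEG}. For $\rho=q^{-r}$, this bound is vacuous once $2r$ entries of otherwise uniform inputs are fixed and known. For $\rho=q^{-nr}$, it is still $q^{-nr/2}$ when $nr$ entries are.

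\subsection{Approximate Individual Security}
Finally, we bound what the view reveals about a part of the inputs, such as a set of rows. Let $\TV$ denote total variation distance.

\begin{theorem}\label{thm:rows}
Use the mask of Theorem~\ref{thm:rho} or Theorem~\ref{thm:small}(a), with independent uniform inputs. If $Q$ is any fixed function of $(A,B)$ with at most $q^k$ values, then
\[
\TV(P_{Q,\mathcal T},P_QP_{\mathcal T})\le\tfrac12q^{k/2-nr}.
\]
In particular, the distance is at most $\frac12q^{-n(r-j/2)}$ when $Q$ consists of $j$ fixed rows or columns.
\end{theorem}

For Low-Rank Factors, the corresponding bound is $q^{j-r}/(q-1)$ for $j\le r$~\cite[Thm.~3]{CDS}. The bound above is exponentially small in $n$ for every $j<2r$. The obstruction to differential privacy in~\cite[Prop.~1]{CDS} remains for fixed $q$ and $r=o(n)$, because its proof applies to every additive mask of entropy $o(n^2)$.

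\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
We have $Z=(A+R)Y=AB+AS+RY$. Each of $R$, $S$, $RY$, and $AS=(R'A^\top)^\top$ takes $n$ circuit evaluations. The remaining work is four matrix additions or subtractions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $h(x,y)=\sum_{0\le a,b<n}H_{ab}x^ay^b$ and $L=\low(FHF^\top)$. Then $L_{ij}=h(\gamma^i,\gamma^j)$ for $i\ge j$. Let $d\ge0$ be the least integer such that $x-\gamma^dy$ does not divide $h$. The elements $1,\gamma,\dots,\gamma^{n-1}$ are distinct and $h$ is nonzero with $\deg_xh<n$, so $d\le n-1$. Write
\[
h(x,y)=g(x,y)\prod_{k=0}^{d-1}(x-\gamma^ky).
\]
The polynomial $g$ has degree at most $n-1-d$ in each variable and is not divisible by $x-\gamma^dy$. Hence $p(y)=g(\gamma^dy,y)$ is a nonzero polynomial of degree at most $2(n-1-d)$.

We have $L_{ij}=0$ whenever $i-j<d$. This follows from the truncation if $i<j$, and from the factorization if $0\le i-j<d$. On the next diagonal,
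\[
L_{j+d,j}=p(\gamma^j)\,\gamma^{jd}\prod_{k=0}^{d-1}(\gamma^d-\gamma^k),\qquad 0\le j<N-d.
\]
Let $J$ be the set of these $j$ for which $p(\gamma^j)\ne0$. The submatrix of $L$ with rows $J+d$ and columns $J$ is lower triangular with nonzero diagonal. Since the points $\gamma^j$ are distinct,
\[
\rank(L)\ge|J|\ge N-d-2(n-1-d)\ge N-2n+2.\qedhere
\]
\end{proof}

Fix a nontrivial additive character $\psi$ of $\F$. Put $\chi_H(M)=\psi(\langle H,M\rangle)$ and $\bias(R)=\max_{H\ne0}|\E\chi_H(R)|$. We use the Fourier argument of~\cite{CDS}, which holds for every mask. Both $A$ and $X$ are uniform, and $\E[\chi_H(X)\mid A]=\chi_H(A)\,\E\chi_H(R)$. The singular values of the conditional expectation operator are therefore the numbers $|\E\chi_H(R)|$, with $H=0$ corresponding to the constants. For the pair of uploads, they are the products $|\E\chi_H(R)|\,|\E\chi_{H'}(S)|$. Transposition preserves bias, and $Z$ is a function of $(X,Y)$. Thus
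\begin{equation}\label{eq:bias}
\rh((A,B);\mathcal T)=\rh(A;X)=\bias(R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
\emph{Secrecy.} Let $H\in\F^{n\times n}$ be nonzero and put $L=\low(FHF^\top)$. The trace is $\F$-linear, so
\[
\langle H,R\rangle=\Tr\langle FHF^\top,\low(UV)\rangle=\Tr\langle L,UV\rangle=\Tr\langle U^\top L,V\rangle.
\]
The map $\psi\circ\Tr$ is a nontrivial additive character of $\K$. Averaging over $V$ and using Proposition~\ref{prop:rank} gives
\[
\E\chi_H(R)=\Pr[U^\top L=0]=q^{-et\rank(L)}\le q^{-etcn}\le q^{-nr}.
\]
The secrecy claim follows from~\eqref{eq:bias}.

\emph{Arithmetic in $\K$.} Since $N\le2n^2$, we have $e=O(\log n)$. Represent $\K$ in a basis over $\F$. By the Chudnovsky--Chudnovsky theorem~\cite{CC}, in its version uniform in $q$ and $e$ (see~\cite{Bal}), there are $\mu=O(e)$ triples of $\F$-linear forms $\phi_\ell,\phi'_\ell:\K\to\F$ and elements $w_\ell\in\K$ such that $uv=\sum_{\ell=1}^\mu\phi_\ell(u)\phi'_\ell(v)w_\ell$ for all $u,v\in\K$. In particular, a product in $\K$ takes $O(e^2)$ operations in $\F$. Applying the forms entrywise gives, for $M\in\K^{a\times b}$ and $x\in\K^b$,
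\begin{equation}\label{eq:descent}
Mx=\sum_{\ell=1}^\mu w_\ell\,\phi_\ell(M)\,\phi'_\ell(x).
\end{equation}
Applying $M$ thus takes one product with each of the $\mu$ matrices $\phi_\ell(M)$ over $\F$, and $O((a+b)e^2)$ further gates.

\emph{The outer factors.} As in Bluestein's transform~\cite{Blu}, the identity $ia=\binom{i+a}2-\binom i2-\binom a2$ writes $F$ as a Hankel matrix between two diagonal matrices. The same holds for $F^\top$. The diagonal factors take $O(Ne^2)$ gates. Each $\phi_\ell$ sends a Hankel matrix to a Hankel matrix over $\F$, which is applied by multiplying by a fixed polynomial of degree less than $N+n$. The bilinear algorithm of Cantor and Kaltofen~\cite{CK} does this with $O(N\log N\log\log N)=O(N\log^2n)$ gates over any field. By~\eqref{eq:descent}, the maps $F$ and $F^\top$ and the final trace take $O(eN\log^2n)$ gates in total.

\emph{The middle factor.} Split the $N$ indices into $\lceil N/t\rceil\le2N/t$ consecutive blocks of size at most $t$. Let $U_k$, $V_k$, and $x_k$ consist of the rows of $U$, the columns of $V$, and the entries of $x\in\K^N$ in block $k$. The blocks of $y=\low(UV)x$ satisfy
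\begin{equation}\label{eq:blocks}
y_k=\low(U_kV_k)x_k+U_kz_k,\qquad z_{k+1}=z_k+V_kx_k,\qquad z_1=0.
\end{equation}
Each block uses three matrices over $\K$ with at most $t$ rows and columns, so it takes $O(et^2+te^2)$ gates by~\eqref{eq:descent}. All blocks together take $O(Nte+Ne^2)$ gates. No part of the wiring depends on $U$ or $V$.

\emph{Totals.} The definition of $t$ gives
\begin{equation}\label{eq:key}
Nte\le nr+2nr/c+Ne.
\end{equation}
The cost is therefore $O(nr+cn\log^3n)$. To obtain the scalars from the key, the user computes each $U_kV_k$ and applies the forms $\phi_\ell$ to $O(Nt)$ elements of $\K$. This takes $O(Nt^2e^2)=O(n\cdot Nte)$ operations, because $te\le r+e=O(n)$.

Now take $c=\lceil r/\log^3n\rceil$. Then $c\log^3n\le r+\log^3n$, and Theorem~\ref{thm:complexity} gives (a). Also,
\[
nr/c\le n\log^3n\le nr\eta,\qquad N\log^2n=O(nr/\log n+n\log^2n)=O(nr\eta).
\]
The key $(U,V)$ consists of $2Nte$ elements of $\F$, so~\eqref{eq:key} gives (b). If $q>2n^2$, then $e=1$, and we replace~\eqref{eq:blocks} by
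\[
z_i=z_{i-1}+V_{:,i}\,x_i,\qquad y_i=U_{i,:}\,z_i,\qquad z_{-1}=0.
\]
This uses $2Nt$ multiplications and $O(Nt)$ additions. The outer factors add $O(N\log^2n)$ gates, which gives (c).
\end{proof}

For Theorem~\ref{thm:small} we need Spielman's code~\cite{Spi}. We include his recursion to show that its constants do not depend on the field. Let $\wt$ denote Hamming weight.

\begin{lemma}\label{lem:code}
There is an absolute constant $0<\delta<1$ such that for all $q,n$ there is $G\in\F^{N_0\times n}$, with $n\le N_0\le8n$, for which $G$ and $G^\top$ have circuits of size $O(n)$ and $\wt(Gx)\ge\delta N_0$ for all $x\ne0$.
\end{lemma}

\begin{proof}
We use lossless expanders~\cite{CRVW}. There are constants $d\ge2$ and $0<\beta<1$ such that, for every power of two $m>1/\beta$, some bipartite graph with $m$ left vertices of degree $d$ and $m/2$ right vertices gives every left set $I$ with $|I|\le\beta m$ at least $3d|I|/4$ neighbors. At least $d|I|/2\ge|I|$ of these are joined to $I$ by exactly one edge. The adjacency matrix $P_m\in\F^{(m/2)\times m}$ therefore satisfies $\wt(P_mx)\ge\wt(x)$ whenever $\wt(x)\le\beta m$.

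For powers of two $m$, define $E_m:\F^m\to\F^{4m}$ by padding with zeros if $m\le1/\beta$, and otherwise by
\[
E_mx=(x,\;y,\;P_{2m}y),\qquad y=E_{m/2}P_mx.
\]
We show by induction that $\wt(E_mx)\ge\beta m$ for $x\ne0$. This is clear if $m\le1/\beta$ or $\wt(x)\ge\beta m$. Otherwise $P_mx\ne0$, so $\wt(y)\ge\beta m/2$. Then either $\wt(y)\ge\beta m$ or $\wt(P_{2m}y)\ge\wt(y)$, and both cases give the claim.

The recursion and its transpose $E_m^\top(u,v,w)=u+P_m^\top E_{m/2}^\top(v+P_{2m}^\top w)$ give circuits of size $O(m)$. Take the least power of two $m\ge n$, let $G$ consist of the first $n$ columns of $E_m$, and put $\delta=\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $G$ be as in Lemma~\ref{lem:code}, and fix $H\ne0$.

(a) The matrix $HG^\top$ has at least $\delta N_0$ nonzero columns. Hence at least a $\delta^2$ fraction of the entries of $W=GHG^\top$ are nonzero. Identify the positions in $W$ with the vertices of the Margulis--Gabber--Galil graph on $\mathbb Z_{N_0}^2$. This graph is $8$-regular, and its nontrivial normalized eigenvalues have magnitude at most $\lambda=5\sqrt2/8<0.9$~\cite[Sec.~8]{HLW}. A random walk visiting $k$ vertices from a uniform start stays inside a set of density $\theta$ with probability at most $(\theta+\lambda(1-\theta))^k$~\cite[Thm.~4.17]{Vad}.

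Draw such a walk $(i_1,j_1),\dots,(i_k,j_k)$ and independent uniform $a_1,\dots,a_k\in\F$. Form $D$ from the zero matrix by adding $a_\ell$ at position $(i_\ell,j_\ell)$ for each $\ell$, and put $R=G^\top DG$. Then $\langle H,R\rangle=\sum_\ell a_\ell W_{i_\ell j_\ell}$, so
\[
\E\chi_H(R)=\Pr[W_{i_\ell j_\ell}=0\text{ for all }\ell]\le(1-\delta^2/10)^k.
\]
For $k=\lceil10\delta^{-2}nr\ln q\rceil$, this is at most $q^{-nr}$. The cost is $O(n+k)$, and there are $N_0^28^{k-1}q^k=q^{O(k)}$ keys. Theorem~\ref{thm:complexity} and~\eqref{eq:bias} give (a).

(b) If $n$ is below any absolute constant, Theorem~\ref{thm:rho} gives the claim. We may thus assume that $n/\log^3n\ge2$ and that $m=\lceil4n/(\delta\log^3n)\rceil$ is at most $n$. Partition the $N_0$ coordinates into $m$ groups of size at most $2N_0/m$. Let $C\in\F^{m\times N_0}$ have independent uniform entries in row $i$ on group $i$, for each $i$, and zeros elsewhere. For $x\ne0$, the support of $Gx$ meets at least $\delta m/2$ groups, so
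\begin{equation}\label{eq:compress}
\Pr[CGx=0]\le q^{-\delta m/2}.
\end{equation}

Take independent copies $C_1,C_2$ of $C$ and an independent $m\times m$ triangular mask $R_0$ with parameters $r=c=1$. Put $R_1=G^\top C_1^\top R_0C_2G$. Then $\langle H,R_1\rangle=\langle H',R_0\rangle$, where $H'=C_1GHG^\top C_2^\top$. Apply~\eqref{eq:compress} to a nonzero column of $H$ and then, when $C_1GH\ne0$, to one of its nonzero rows. This gives $\Pr[H'=0]\le2q^{-\delta m/2}$. By Theorem~\ref{thm:rho},
\[
|\E\chi_H(R_1)|\le2q^{-\delta m/2}+q^{-m}\le q^{2-\delta m/2}\le q^{-n/\log^3n}.
\]
The cost of $R_1$ is $O(n+m\log^3m)=O(n)$, and its circuit is derived from the key with $O(n^2)$ operations. Let $R$ be the sum of $r$ independent copies of $R_1$. Fourier coefficients multiply under independent sums, so $R$ has bias at most $q^{-nr/\log^3n}$. Its cost is $O(nr)$, which gives (b).
\end{proof}

For random variables $M,M'$ with finite supports, consider the matrix with entries $P(m,m')/\sqrt{P(m)P(m')}$. Its largest singular value is $1$, and its second largest is $\rh(M;M')$~\cite[Lemmas~1 and~2]{LEG}. If $M$ takes at most $b$ values, summing the squared singular values gives
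\begin{equation}\label{eq:chi}
\sum_{m,m'}\frac{P(m,m')^2}{P(m)P(m')}-1\le b\,\rh(M;M')^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We follow~\cite{LEG} for the key length. Suppose that there are $K<\infty$ keys. Each upload is consistent with at most $K$ inputs, so $\sum_aP(a\mid x)^2\ge1/K$ for every $x$. The left side of~\eqref{eq:chi} for $(A,X)$ is therefore at least $q^{n^2}/K-1$. Since $2nr\le n^2$,
\[
1/K\le q^{-n^2}+\rh(A;X)^2\le2q^{-2nr},
\]
and hence $K\ge q^{2nr-1}$.

For an additive mask we may regard $R$ itself as the key, so $R$ takes at least $q^{2nr-1}$ values. A fixed wiring with $m$ multiplications computes at most $q^m$ matrices, which gives $m\ge2nr-1$.

For arbitrary wiring, put $\sigma=\max\{s,n\}$. We may assume $\sigma\le n^2$, since the bound is immediate otherwise. Pad every circuit to $\sigma$ gates. Each gate has at most $2(2\sigma)^2+2\sigma q\le6q\sigma^2$ descriptions, and each of the $n$ outputs has at most $3\sigma$. The number of circuits is at most $(18q\sigma^3)^\sigma\le(qn)^{6\sigma}$. Thus $6\sigma\log_q(qn)\ge2nr-1\ge nr$.
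\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wiring}]
We have $\log_q(qn)\le1+\log n$. For large $n$, the quantity $nr/(6\log_q(qn))$ therefore exceeds $n$, and Theorem~\ref{thm:converse} gives the lower bound.

For the upper bound, Lupanov's table method~\cite{Lup} applies any matrix over $\F$ with at most $t$ rows and columns using $O(t^2/\log_q(qt))$ gates, as follows. The direct circuit suffices if $t<q$. Otherwise, split the inputs into at most $\lceil t/k\rceil$ groups of size at most $k=\lfloor\log_qt\rfloor$. Compute all linear combinations within each group, using $O(q^k)=O(t)$ gates per group. Each output is then a sum of one value from each group.

Take the triangular mask with $c=1$, so that $t=\lceil r/e\rceil\ge n^{\alpha/2}$ for large $n$. Use the table method for the matrices over $\F$ that arise from~\eqref{eq:descent} and~\eqref{eq:blocks}. By~\eqref{eq:key} and $\log_q(qt)\ge\frac\alpha2\log_q(qn)$, the cost becomes
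\[
O\Bigl(\frac{Nte}{\log_q(qt)}+n\log^3n\Bigr)=O\Bigl(\frac{nr}{\log_q(qn)}\Bigr),
\]
where the last constant depends only on $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
The claim is immediate if $Q$ is constant. Otherwise, every function of $Q$ is a function of $(A,B)$, so $\rh(Q;\mathcal T)\le q^{-nr}$. The left side of~\eqref{eq:chi} for $(Q,\mathcal T)$ is the $\chi^2$-divergence of $P_{Q,\mathcal T}$ from $P_QP_{\mathcal T}$, which is thus at most $q^{k-2nr}$. By Cauchy--Schwarz, the total variation distance is at most half its square root. For $j$ rows or columns, take $k=nj$.
\end{proof}

\section{Compliance with Ethical Standards}
The paper contains only mathematical results and uses no data from people or animals.

\end{document}
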